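\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\V}{\mathcal V}

\title{Importance sampling for Asian puts at small strikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The time-dependent Esscher estimator of Genin and Tankov is optimal in a small-noise limit. We determine its efficiency for the continuously averaged Asian put on one asset, when the model and the maturity are fixed and the strike $K$ tends to zero. Its relative second moment is $K^{-1+o(1)}$ if the L\'evy measure has an exponential left tail, as in the variance gamma model, and no adapted or randomized Esscher transform improves this exponent. In the Black--Scholes model it is of exact order $K^{-(7-\sqrt{17})/4}$, and no deterministic drift improves this order. In Merton's model it is $K^{-o(1)}$. For every exponential L\'evy model with finite mean and with negative jumps, we then construct a change of measure whose relative error is bounded uniformly in the strike.
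\end{abstract}

\section{Introduction}

This paper determines how many paths Esscher importance sampling needs to price an Asian put far out of the money. For models with negative jumps, it also gives an estimator for which this number stays bounded.

The asset price is $S_t=S_0e^{X_t}$, where $X$ is a real L\'evy process under $\PP$, with L\'evy measure $\nu$ and $\E e^{X_1}<\infty$. The maturity $T$ is fixed. Up to the factor $S_0/T$, the Asian put with strike $K$ has price
$$
\pi(k)=\E(k-A_T)^+,\qquad A_t=\int_0^te^{X_s}ds,\qquad k=KT/S_0 .
$$
If $n$ paths are drawn under a measure $\Q$, the squared relative error is $(\V_k(\Q)-1)/n$, where
$$
\V_k(\Q)=\frac1{\pi(k)^2}\,\E^{\Q}\Big[\Big((k-A_T)^+\frac{d\PP}{d\Q}\Big)^2\Big].
$$

Genin and Tankov \cite{GT}, extending the Gaussian methods of \cite{GHS,GR}, sample under
$$
\frac{d\PP^\theta}{d\PP}\propto\exp\int_{[0,T]}X_t\,\theta(dt),
$$
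where the signed measure $\theta=\theta^*$ minimizes a large deviations proxy of the variance. The journal version of their paper proves logarithmic optimality in a limit in which both the process and the pay-off are rescaled. Their numerical tests vary the strike in a fixed model, and their largest gain is for the Asian put with the lowest strike. We ask what happens when the strike keeps decreasing. The answer is as follows.
\begin{center}
\begin{tabular}{l|l|l}
Model & $\V_k(\PP^{\theta^*})$ as $k\to0$ & Exponent optimal among\\\hline
Exponential left tail & $k^{-1+o(1)}$ & adapted Esscher transforms\\
Black--Scholes & $\asymp k^{-(7-\sqrt{17})/4}$ & deterministic drifts\\
Merton & $k^{-o(1)}$ & all changes of measure
\end{tabular}
\end{center}
The first line covers the variance gamma, normal inverse Gaussian and CGMY models, for which the method was designed. There the price is itself a power of $k$, so the estimator is not logarithmically efficient as $k\to0$. Merton's model, which the duality theorem of \cite{GT} excludes, is the best of the three cases.

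Three lines of earlier work are related to ours.
\begin{itemize}
\item Exponential tilting in large deviations limits is studied in \cite{Sad}, and sharp asymptotics are given in \cite{LRSS}. The role of the quadratic part of the log-payoff in the residual variance goes back to \cite{GHS}. At small strikes, all time scales between $k$ and $T$ contribute to this part, which is the origin of the irrational exponent.
\item The left tail of $A_\infty$ under exponential tails of $\nu$ is found in \cite{PRS,AR}; see \cite{MS} for a survey. These results contain a factor $k$, the probability that a jump comes early enough. We show that no Esscher transform can recover it.
\item State-dependent samplers are analyzed with subsolutions in \cite{DW}, and with approximate Doob transforms and Lyapunov inequalities in \cite{BG}. Bounded relative error for regularly varying L\'evy processes is obtained in \cite{WR}. Our estimator follows the strategy of \cite{BG}, with the state variable of \cite{RS}, and needs no regularity of $\nu$.
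\end{itemize}
To our knowledge, the exponents in the table and the estimator are new. We work in continuous time and do not study discretization errors.

Section \ref{prelim} puts the estimator of \cite{GT} in a convenient form. Section \ref{main} proves the three exponents. Section \ref{bre} constructs the estimator with bounded relative error, and Section \ref{ex} gives examples. A regularity lemma is proved in the Appendix.

\section{The Esscher estimator of the Asian put}\label{prelim}

We write $L=\log(1/k)$ and $G(u)=\log\E e^{uX_1}$. The positive constants $c,C$ may change from line to line and never depend on $k$. The notation $f\asymp g$ means $cg\le f\le Cg$.

\paragraph{The variance proxy}
Let $H(x)=\log(k-\int_0^Te^{x_t}dt)^+$. The parameter $\theta^*$ of \cite{GT} minimizes
$$
U(\theta)=\sup_x\Big\{H(x)-\int_{[0,T]}x_t\,\theta(dt)\Big\}+\int_0^TG(\theta([t,T]))\,dt .
$$
By uniform approximation, the supremum is the same over c\`adl\`ag paths and over paths of bounded variation. The last integral is the logarithm of the normalizing constant of $\PP^\theta$. Hence the estimator is bounded by $e^{U(\theta)}$, and
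\begin{equation}\label{chernoff}
\V_k(\PP^\theta)\le e^{U(\theta)}/\pi(k).
\end{equation}

\paragraph{A normal form}
Suppose that $G$ is finite on $\mathbb R$ and that $G(-u)\ge cu^2$ for large $u$. This holds in the Black--Scholes and Merton models. For large $p$ there is a unique $c_p>-\min_{u\ge0}G(-u)$ such that
$$
g(u)=G(-u)+c_p\quad\text{satisfies}\quad\int_0^p\frac{du}{g(u)}=T,
$$
since the integral decreases from $\infty$ to $0$ as a function of $c_p$. The map $p\mapsto c_p$ is continuous, increasing and bounded. Thus $g(u)\asymp1+|G(-u)|$ on $[0,\infty)$, uniformly in large $p$. By continuity, every small $k$ can be written as
$$
k=(1+p)/g(p),
$$
with $p\to\infty$ as $k\to0$. As in \cite{GT}, let $\dot\psi=-g(\psi)$ and $\psi_0=p$, so that $\psi_T=0$. Put
$$
V_t=g(\psi_t),\qquad x_t=\log(V_t/V_0),\qquad Z=X-x,\qquad \varphi(z)=e^z-1-z .
$$

\begin{lemma}\label{normal}
In this setting $U$ is minimized by $\theta^*(dt)=-V_tdt$, and all minimizers define the same measure $\PP^*=\PP^{\theta^*}$. Under $\PP^*$ the process $Z$ is centered, and the estimator is a constant multiple of
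$$
F=e^N(1-N-\Gamma)^+,\qquad N=\int_0^TV_tZ_t\,dt,\quad\Gamma=\int_0^TV_t\varphi(Z_t)\,dt .
$$
\end{lemma}
\begin{proof}
We have $\theta^*([t,T])=-\psi_t$ and $\dot x_t=-g'(\psi_t)=G'(-\psi_t)$, so $x_t=\E^*X_t$. Since $\int V=p$ and $kV_0=1+p$, every path $z$ satisfies
$$
V_0\Big(k-\int_0^Te^{x_t+z_t}dt\Big)=1-\int_0^TV_t(e^{z_t}-1)\,dt .
$$
Together with $d\PP/d\PP^*\propto e^N$, this gives the form of the estimator. It also gives $H(x+z)\le H(x)+\int z\,d\theta^*$. Therefore the inequality
$$
U(\theta)\ge H(x)+\int_0^T\big\{G(\theta([t,T]))-\dot x_t\,\theta([t,T])\big\}dt
$$
is an equality at $\theta^*$. Its integrand is minimal only when $\theta([t,T])=-\psi_t$.
\end{proof}

We will use the identity
\begin{equation}\label{F}
F=e^{-\Gamma}f(N+\Gamma),\qquad f(z)=e^z(1-z)^+\in[0,1].
\end{equation}

\section{Main results}\label{main}

\paragraph{Exponential tails}
We call a law $\Q\gg\PP$ of $X$ an \emph{adapted Esscher transform} if, in some filtration, the jump measure of $X$ has compensator $e^{\vartheta_tx}\nu(dx)dt$ with $\vartheta$ predictable. No condition is put on the drift. This class $\mathcal E$ contains the measures $\PP^\theta$, their mixtures, and state-dependent tilts.

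\begin{theorem}\label{exp.thm}
Suppose that $\nu((-\infty,-x))=e^{-\alpha x+o(x)}$ as $x\to\infty$, with $0<\alpha<\infty$. Let $\theta_k$ satisfy $U(\theta_k)\le\inf U+1$. Then, as $k\to0$,
$$
\V_k(\PP^{\theta_k})=k^{-1+o(1)}\qquad\text{and}\qquad\inf_{\Q\in\mathcal E}\V_k(\Q)=k^{-1+o(1)} .
$$
Moreover, for any $\eta>0$ and any $\Q_k\in\mathcal E$, the mean of $n_k\le k^{-1+\eta}$ independent copies of the estimator, divided by $\pi(k)$, tends to $0$ in probability.
\end{theorem}
\begin{proof}
Write $X=R-J$, where $-J$ is the sum of the jumps below $-1$. The processes $R$ and $J$ are independent. By Doob's inequality, $-\inf_{[0,T]}R$ has all exponential moments.

Step 1. Choose $M$ with $\PP(\sup_{[0,T]}R\le M)>0$. If this event occurs and $J$ jumps by more than $L+M+\log(4T)$ before time $ke^{-M}/4$, then $A_T\le k/2$. Hence
\begin{equation}\label{lowprice}
\PP(A_T\le k/2)\ge k^{\alpha+1+o(1)},\qquad\pi(k)\ge k^{\alpha+2+o(1)}.
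\end{equation}
For $0<p<\alpha$, the bound $(k-a)^+\le k^{1+p}a^{-p}$ and Jensen's inequality give
$$
e^{H(x)}\le k^{1+p}T^{-p}\exp\Big(-\frac pT\int_0^Tx_t\,dt\Big).
$$
Thus $e^{U(\theta)}\le C_pk^{1+p}$ for $\theta(dt)=-(p/T)dt$. Letting $p\uparrow\alpha$ in \eqref{chernoff}, we get $\V_k(\PP^{\theta_k})\le k^{-1+o(1)}$.

Step 2. Fix $\eta\in(0,1)$ and put $b=(\alpha+3)/\alpha$. Let $B$ be the event that $X$ has a jump in $[-bL,-1)$ by time $k^{1-\eta/2}$. On $B^c\cap\{A_T<k\}$, either $X$ has a jump below $-bL$, or $X=R$ up to time $k^{1-\eta/2}$. The second case forces $\inf_{[0,T]}R\le-\eta L/2$. Both cases have probability $O(k^{\alpha+2})$, so
\begin{equation}\label{offB}
\E[(k-A_T)^+;B^c]=o(\pi(k)).
\end{equation}
Let $\Q\in\mathcal E$. The compensator of the number of jumps below $-1$ is finite, so $\vartheta_t\ge-\alpha$ almost everywhere. Consequently, uniformly in $\Q$,
$$
\Q(B)\le k^{1-\eta/2}\int_{[-bL,-1)}e^{\alpha|x|}\nu(dx)\le k^{1-\eta/2-o(1)} .
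$$
By \eqref{offB} and the Cauchy--Schwarz inequality, $\V_k(\Q)\ge(1-o(1))/\Q(B)$. As $\eta$ is arbitrary, this proves the lower bound.

Finally, with probability tending to one, none of $n_k\le k^{-1+\eta}$ paths lies in $B$. The paths outside $B$ contribute $o(\pi(k))$ in probability, by \eqref{offB} and Markov's inequality.
\end{proof}

\paragraph{The Black--Scholes model}
Here the measures $\PP^\theta$ are deterministic changes of drift, and $\PP^*$ is the one proposed in \cite{GR}.

\begin{theorem}\label{bs.thm}
Let $X_t=bt+\sigma W_t$ with $\sigma>0$. Then, as $k\to0$,
$$
\V_k(\PP^*)\asymp\inf_\theta\V_k(\PP^\theta)\asymp k^{-(7-\sqrt{17})/4}.
$$
The lower bound holds uniformly over all deterministic square integrable changes of drift.
\end{theorem}
\begin{proof}
Step 1. After a linear change of time we may assume $\sigma^2=2$. Under $\PP^*$, the process $Z$ is then a Brownian motion with variance $2t$. Put $\varepsilon=1/p$ and $s=t+\varepsilon$. Since $g(u)=u^2-bu+c_p\asymp(1+u)^2$, we have $k\sim\varepsilon$. The identity $t=\int_{\psi_t}^pdu/g(u)$ gives $s\asymp1/(1+\psi_t)$, and $s=\psi_t^{-1}+O(\psi_t^{-2})$ when $\psi_t\ge1$. Hence, uniformly on $[0,T]$,
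\begin{equation}\label{V}
V_t\asymp s^{-2},\qquad V_t=s^{-2}+O(s^{-1}).
\end{equation}

Any other deterministic change of drift $\Q$ has density $\exp(\int\beta\,dZ-\int\beta^2dt)$ with respect to $\PP^*$, for some $\beta\in L^2[0,T]$. By Lemma \ref{normal},
$$
\V_k(\Q)=\E^*\big[F^2e^{-\int\beta dZ+\int\beta^2dt}\big]\big/(\E^*F)^2 .
$$
For $j\in\{1,2\}$ let $\gamma>0$ solve $\gamma(\gamma+1)=2j$. We shall prove that, for all $\beta$,
\begin{equation}\label{claim}
\E^*F^j\le C\varepsilon^{(1+\gamma)/2},\qquad
\E^*\big[F^je^{-\int\beta dZ+\int\beta^2dt}\big]\ge c\,\varepsilon^{(1+\gamma)/2}.
\end{equation}
The exponent equals $1$ for $j=1$ and $(1+\sqrt{17})/4$ for $j=2$, so \eqref{claim} implies the theorem.

Step 2. We bound the contribution of $\Gamma$. Consider the bounded $C^2$ function $w(z)=\frac\gamma4z^2(1+|z|)^{-2}$, for which
$$
w'(z)=\frac{\gamma z}{2(1+|z|)^3},\qquad w''(z)=\frac{\gamma(1-2|z|)}{2(1+|z|)^4}.
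$$
With $\bar z=|z|\wedge1$, we have $w+w'^2\asymp\bar z^2$ and $\gamma/2-w''\le C\bar z$. In addition,
$$
(1+|z|)(w+w'^2)\le\frac{jz^2}{2(1+|z|)}\le j\varphi(z).
$$
By \eqref{V}, the function $\Psi(t,z)=s^{\gamma/2}e^{-w(z)/s}$ therefore satisfies
\begin{align*}
\frac{(\partial_t+\partial_z^2-jV_t\varphi)\Psi}{\Psi}
&=\frac{w+w'^2}{s^2}+\frac{\gamma/2-w''}{s}-jV_t\varphi\\
&\le\frac{C\bar z}{s}-\frac{c\bar z^3}{s^2}\le\frac C{\sqrt s}.
\end{align*}
The integral of the last bound over $[0,T]$ is bounded uniformly in $\varepsilon$. Also $\Psi(T,\cdot)\ge c$ and $\Psi(\varepsilon,\cdot)\le C\varepsilon^{\gamma/2}$. It\^o's formula gives
\begin{equation}\label{FK}
\E^*\Big[\exp\Big(-j\int_\varepsilon^TV_t\varphi(Z_t)dt\Big)\,\Big|\,\mathcal F_\varepsilon\Big]\le C\varepsilon^{\gamma/2}.
\end{equation}

Step 3. Let $\omega_t=\sqrt{2/\varepsilon}\,(t\wedge(\varepsilon-t))^+$. Write $Z=Z^\circ+\xi\omega$, where $\xi=\frac12\int\dot\omega\,dZ$ is standard normal and independent of $Z^\circ$. Note that $Z=Z^\circ$ after time $\varepsilon$. Put $m=\sup_{[0,\varepsilon]}|Z^\circ|$. For fixed $Z^\circ$, consider
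$$
\Sigma(\xi)=N+\Gamma=\int_0^TV_t\big(e^{Z^\circ_t+\xi\omega_t}-1\big)dt .
$$
Since $\int V\omega\asymp\varepsilon^{-1/2}$ and $0\le\omega\le\sqrt\varepsilon$,
\begin{equation}\label{slope}
c\,\varepsilon^{-1/2}e^{-m-\sqrt\varepsilon|\xi|}\le\Sigma'(\xi)\le C\varepsilon^{-1/2}e^{m+\sqrt\varepsilon|\xi|}.
\end{equation}
The function $f^j$ is integrable, so a change of variables yields
$$
\E^*[f(\Sigma)^j\,|\,Z^\circ]\le C\sup_\xi\frac{e^{-\xi^2/2}}{\Sigma'(\xi)}\le C\sqrt\varepsilon\,e^m.
$$
In \eqref{F}, drop the part of $\Gamma$ before time $\varepsilon$, and apply this bound and then \eqref{FK}. Since $\E^*e^m\le C$, the first half of \eqref{claim} follows.

Step 4. Put $\Gamma_0=\int_\varepsilon^TZ_t^2/(2s^2)\,dt$. For a constant $M$, let $B$ be the event on which each of
$$
\frac m{\sqrt\varepsilon},\qquad\sup_{[\varepsilon,T]}|Z|,\qquad\sqrt\varepsilon\int_\varepsilon^T\frac{|Z_t|}{s^2}dt,\qquad\int_\varepsilon^T\Big(\frac{|Z_t|^3}{s^2}+\frac{Z_t^2}s\Big)dt
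$$
is at most $M$. Both $\Gamma_0$ and $\mathbf 1_B$ are even functions of $Z^\circ$.

On $B$ we have $|\Sigma(0)|\le C/\sqrt\varepsilon$. By \eqref{slope}, for small $\varepsilon$ the set $\{\xi:-1\le\Sigma(\xi)\le0\}$ is an interval of length at least $c\sqrt\varepsilon$ inside $[-C,C]$. For these $\xi$, \eqref{V} gives $\Gamma\le\Gamma_0+C$, and so $F\ge ce^{-\Gamma_0}$.

Write $\int\beta\,dZ=a\xi+\int\beta\,dZ^\circ$. Comparing variances gives $a^2\le2\int\beta^2dt$, so $-a\xi+\int\beta^2dt\ge-\xi^2/2$. We integrate over $\xi$ and use the symmetry of $Z^\circ$:
\begin{align*}
\E^*\big[F^je^{-\int\beta dZ+\int\beta^2dt}\big]
&\ge c\sqrt\varepsilon\;\E^*\Big[e^{-j\Gamma_0}\cosh\Big(\int\beta\,dZ^\circ\Big);B\Big]\\
&\ge c\sqrt\varepsilon\;\E^*[e^{-j\Gamma_0};B].
\end{align*}
To estimate the last expectation we use the classical change to a linear drift. Let $\widetilde\PP$ give $Z$ the drift $-\gamma Z_t/s$ on $[\varepsilon,T]$. By the formulas of Girsanov and It\^o,
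$$
\frac{d\widetilde\PP}{d\PP^*}=\Big(\frac{T+\varepsilon}{2\varepsilon}\Big)^{\gamma/2}\exp\Big(\frac{\gamma Z_\varepsilon^2}{8\varepsilon}-\frac{\gamma Z_T^2}{4(T+\varepsilon)}-j\Gamma_0\Big).
$$
Thus $\E^*[e^{-j\Gamma_0};B]\ge c\,\varepsilon^{\gamma/2}\,\widetilde\PP(B)$. Under $\widetilde\PP$, the variable $Z_t$ is centered Gaussian with variance at most $2t$, and the expected total variation of the drift is bounded. The four quantities defining $B$ therefore have bounded expectations, and $\widetilde\PP(B)\ge1/2$ for a large fixed $M$. This proves \eqref{claim}.
\end{proof}

\begin{remark}
The exponent is $\frac12+\frac{5-\sqrt{17}}4\approx0.719$. The first term is the usual loss at the boundary of a rare event, and comes from Step 3. The second comes from the potential $V_t\approx t^{-2}$, which costs a constant factor on each dyadic time scale between $k$ and $T$.
\end{remark}

\paragraph{Merton's model}
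In this model a path follows $x$ by a staircase of about $\sqrt L$ jumps. The staircase makes $\Gamma$ large, but nearly deterministic, so it adds little variance.

\begin{theorem}\label{merton.thm}
Let $X$ be the sum of $bt+\sigma W_t$, $\sigma\ge0$, and a compound Poisson process of rate $\lambda>0$ with Gaussian jumps of variance $v>0$. Then $\V_k(\PP^*)=k^{-o(1)}$ as $k\to0$.
\end{theorem}
\begin{proof}
Step 1. Let $-m$ be the mean jump and $q(u)=mu+vu^2/2$. Then $g(u)\asymp e^{q(u)}$ and $L\sim vp^2/2$. We use $u=\psi_t$ as a clock. It runs from $p$ down to $0$, and $V_t\,dt=-du$.

Under $\PP^*$, the jump epochs $u_i$ form a Poisson process on $[0,p]$ with intensity $\lambda e^{q(u)}/g(u)\asymp1$. Given the epochs, the downward jump sizes $J_i$ are independent with laws $\mathcal N(m+vu_i,v)$. The drift of the continuous part has bounded integral, because $\int\psi\,dt=\int_0^pu\,du/g(u)\le C$. Hence
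$$
Z_t=\widetilde Z(u)+\sigma W^*_t+O(1),\qquad\widetilde Z(u)=q(p)-q(u)-\sum_{u_i\ge u}J_i,
$$
where $W^*$ is an independent Brownian motion and the $O(1)$ is deterministic.

Step 2. We bound $\E^*F$ from below. Put $a_i=p-i$ and $d_i=q(a_i)-q(a_{i+1})$. Consider the following event: for each $0\le i<\lfloor p\rfloor$ there is one jump in $[a_i-1/p,a_i]$, with size in $[d_i,d_i+1/p]$; there are no other jumps; and $|W^*|\le1$ on $[0,T]$. Since $d_i=m+va_i-v/2$, its probability is at least $e^{-Cp\log p}$.

On this event, for $u\in[a_{i+1},a_i]$ we have $Z=O(1)$ before the jump and $Z=q(a_{i+1})-q(u)+O(1)$ after it. Also $Z=O(1)$ for $u\le a_{\lfloor p\rfloor}$. Summing over $i$ gives
$$
\int_0^pe^Zdu\le C\log p,\qquad N=\int_0^pZ\,du\ge-\frac{vp^2}4-Cp .
$$
In particular $1-N-\Gamma=1+p-\int_0^pe^Zdu\ge1$ for large $p$, and
\begin{equation}\label{mlow}
\E^*F\ge\exp(-vp^2/4-Cp\log p).
\end{equation}

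Step 3. We bound $\Gamma$ from below. Fix $\eta\in(0,1)$; constants may now depend on $\eta$. Call a jump \emph{short} if $u_i\ge\eta p$ and $J_i<(1-\eta)vu_i$. The number of short jumps is Poisson with mean at most $e^{-cp^2}$. The range $u\ge\eta p$ corresponds to times $t\le e^{-cp^2}$. So there is a constant $n_0$ such that, outside an event of probability $O(e^{-vp^2})$, there are at most $n_0$ short jumps and $|Z-\widetilde Z|\le C$ on this range. We work outside that event.

Let $\ell(z)=z^-+z^+/\eta$ and $z(u)=\widetilde Z(u)/(vu)$. Since $\varphi\ge\ell-C$ and $\varphi\ge0$,
$$
\Gamma\ge\int_{\eta p}^pvu\,\ell(z(u))\,du-Cp .
$$
Put $\kappa=\frac{1-\eta}{2(1+\eta)}$, and let $w$ be the function
$$
z\mapsto\int_0^z\big\{(2\kappa-\ell(r))^+-\kappa\big\}dr
$$
truncated at the levels $\pm1$. The truncation is inactive where $\ell\le\kappa$, so $w'\ge\kappa-\ell$. Moreover $w'$ is bounded with compact support. Since $\int_{\mathbb R}(2\kappa-\ell)^+=\kappa(1-\eta)$, we have $w(z-r)\ge w(z)$ whenever $r\ge1-\eta$.

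As $u$ decreases from $p$ to $\eta p$, the quantity $uw(z(u))$ can therefore jump downwards only at short jumps, and by at most $2p$ each time. Between jumps, $-z'(u)=1+m/(vu)+z(u)/u$, so
$$
-\frac d{du}\big[uw(z(u))\big]=uw'(z(u))+O(1).
$$
It follows that $\int_{\eta p}^puw'(z(u))\,du\le Cp$. Using $\ell\ge\kappa-w'$, we obtain
$$
\Gamma\ge\kappa(1-\eta^2)\frac{vp^2}2-Cp=(1-\eta)^2\,\frac{vp^2}4-Cp .
$$
By \eqref{F}, $\E^*F^2\le\exp(-(1-\eta)^2vp^2/2+Cp)$. Combining this with \eqref{mlow} and letting $\eta\to0$ gives $\log\V_k(\PP^*)=o(p^2)=o(L)$.
\end{proof}

\section{An estimator with bounded relative error}\label{bre}

The proof of Theorem \ref{exp.thm} suggests raising the rate of the large negative jumps to order $1/k$ at least. We now do this for any model with $\nu((-\infty,0))>0$, leaving the rest of the process unchanged.

\paragraph{The change of measure}
Choose $a>2\delta>0$ with $\nu((-\infty,-a])>0$. Write $X=R-J$, where $-J$ is now the sum of the jumps below $-\delta$. The compound Poisson process $J$ has a L\'evy measure $\mu$ on $(\delta,\infty)$, of mass $\lambda$. Define
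$$
h(y)=\PP\Big(\int_0^\infty e^{-J_t}dt\le y\Big),\qquad\rho(y,x)=\frac{h(ye^x)}{h(y)},\qquad\Lambda(y)=\int\rho(y,x)\mu(dx).
$$
The function $h$ does not depend on $k$, $T$ or $R$. It solves $\mathcal Ah=0$, where
$$
\mathcal Av(y)=-v'(y)+\int\big(v(ye^x)-v(y)\big)\mu(dx).
$$
This and the other properties of $h$ that we use are collected in Lemma \ref{reg} of the Appendix.

For $y>0$, consider the Markov process $Y_t=e^{-X_t}(y-A_t)$. It reaches zero continuously at a time $\zeta\le\infty$, and $\{\zeta>t\}=\{A_t<y\}$. For $t<\zeta$ put
$$
\Xi_t=\exp\Big(\int_0^t(\Lambda(Y_s)-\lambda)ds\Big)\prod_{s\le t:\,\Delta J_s>0}\rho(Y_{s-},\Delta J_s)^{-1},
$$
and let $d\Q_y=\Xi_{T/2}^{-1}\mathbf 1_{\zeta>T/2}\,d\PP$. Under this measure, $J$ jumps with intensity $\rho(Y_{t-},x)\mu(dx)$ until time $T/2$, and with intensity $\mu(dx)$ afterwards.

To price the put, draw $y\in(0,k)$ with density $h(y)/h_1(k)$, where $h_1(k)=\int_0^kh$. Then draw a path under $\Q_y$ and return
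$$
\widehat\pi=\frac{h_1(k)}{h(y)}\,\Xi_{T/2}\,\mathbf 1_{A_T<y}.
$$

\begin{theorem}\label{bre.thm}
Suppose that $\E e^{X_1}<\infty$ and $\nu((-\infty,0))>0$. Then each $\Q_y$ is a probability measure. For all $k>0$, the estimator $\widehat\pi$ has mean $\pi(k)$ and second moment at most $C\pi(k)^2$. The expected number of jumps of $J$ on a simulated path is at most $C(1+L^+)^2$.
\end{theorem}
\begin{proof}
Write $D=y\frac d{dy}$ and $\ell(y)=1+\log^+(1/y)$. Under $\PP$, the generator of $Y$ is $\mathcal A+\mathcal R$, where, for suitable constants $\sigma$ and $b$,
$$
\mathcal Rf=\frac{\sigma^2}2D^2f-bDf+\int_{[-\delta,\infty)}\big(f(ye^{-r})-f(y)+r\mathbf 1_{r\le\delta}Df(y)\big)\nu(dr).
$$
For $j\in\{0,1\}$ let $M_t=(\Xi_th(Y_t)/h(Y_0))^j$. Since $h'/h=\Lambda-\lambda$, It\^o's formula shows that before $\zeta$ the process $M_tv(Y_t)$ has drift $M_t\mathcal Gv(Y_t)$, where
$$
\mathcal Gv=\mathcal Av+h^{-j}\mathcal R(h^jv).
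$$
Throughout, we localize with the times $\zeta_n=\inf\{t:Y_t\le1/n\}$.

Step 1. We construct test functions. Fix $\kappa<1$ with $\kappa>\max(1/2,2\delta/a)$. For $m>0$ put
$$
v_\pm(y)=\int_0^{h(y)}\Big(2\pm\frac1{\ell(u)}\Big)du,\qquad v_m(y)=2-\exp\big(-(y/m)^{1-\kappa}\big).
$$
Then $h\le v_\pm\le3h$ and $1\le v_m\le2$. Let $v$ be any of these functions, and let $f=h^jv$. By Lemma \ref{reg}, $f$ is increasing and, uniformly in $m$,
$$
|Df|+|D^2f|\le C\ell^2f,\qquad f(ye^\delta)\le C(1+\ell(y)/y)^{2\delta/a}f(y).
$$
Using Taylor's formula for $|r|\le\delta$ and monotonicity for $r>\delta$, we get
\begin{equation}\label{pert}
|\mathcal Gv-\mathcal Av|\le C(1+y^{-\kappa})v .
\end{equation}
Since $\mathcal Ah=0$,
$$
\pm\mathcal Av_\pm(y)=\int\mu(dx)\int_{h(y)}^{h(ye^x)}\Big(\frac1{\ell(u)}-\frac1{\ell(h(y))}\Big)du .
$$
The integrand is nonnegative, and at least $\ell(h(y))^{-2}$ when $u\ge eh(y)$. By Lemma \ref{reg}, for small $y$,
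$$
\pm\mathcal Av_\pm(y)\ge\frac{(\Lambda(y)-e\lambda)h(y)}{\ell(h(y))^2}\ge\frac{c\,h(y)}{y\,\ell(y)^4}.
$$
Also $\mathcal Av_m\le\lambda$ everywhere, and $\mathcal Av_m\le\lambda-cm^{\kappa-1}y^{-\kappa}$ for $y\le m$. These terms dominate \eqref{pert}. So there is $m_0\in(0,1)$ such that, for $y\le m\le m_0$,
\begin{equation}\label{lyap}
\mathcal Gv_+\ge0,\qquad\mathcal Gv_-\le-v_-/\sqrt m,\qquad\mathcal Gv_m\le-v_m/\sqrt m .
\end{equation}
In addition, $\mathcal Gv_{m_0}\le Cv_{m_0}$ on $(0,\infty)$.

Step 2. Let $\tau_m=\inf\{t:Y_t>m\}$. By Step 1, optional stopping and Fatou's lemma, for every starting point $y>0$ and every $m\le m_0$,
\begin{gather*}
\E[M_t;t<\zeta]\le2e^{Ct},\qquad\E[M_t;t<\zeta\wedge\tau_m]\le2e^{-t/\sqrt m},\\
\E\big[e^{\tau_m/\sqrt m}M_{\tau_m};\tau_m<\zeta\big]\le3h(y)/h(m).
\end{gather*}
Put $m_n=m_0e^{-n}$. Split $\{t<\zeta\}$ according to whether $\tau_{m_0}\le t$, or $\tau_{m_{n+1}}\le t<\tau_{m_n}$ for some $n\ge0$. The strong Markov property at $\tau_{m_0}$, respectively at $\tau_{m_{n+1}}$, gives
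$$
\E[M_t;t<\zeta]\le6h(y)\Big(\frac{e^{Ct}}{h(m_0)}+\sum_{n\ge0}\frac{e^{-t/\sqrt{m_n}}}{h(m_{n+1})}\Big).
$$
The series converges for $t>0$, because $h(m_n)\ge e^{-C(1+n)^2}$. Taking $t=T/2$ and $j=0,1$, we obtain
\begin{equation}\label{up}
\PP(A_{T/2}<y)\le Ch(y),\qquad\E[\Xi_{T/2}h(Y_{T/2});\zeta>T/2]\le Ch(y)^2 .
\end{equation}
By the Markov property at time $T/2$, these two bounds imply
\begin{equation}\label{second}
\E[\Xi_{T/2};A_T<y]\le Ch(y)^2 .
\end{equation}

Step 3. Take $j=0$ and $\tau=T\wedge\tau_{m_0}$. By \eqref{lyap}, $v_+(Y)$ stopped at $\tau\wedge\zeta$ is a bounded submartingale, with $v_+(0)=0$. Hence $h(y)\le3\PP(\tau<\zeta)$. The strong Markov property gives
\begin{equation}\label{first}
\PP(A_T<y)\ge\PP(A_T<m_0)\,\PP(\tau<\zeta)\ge c\,h(y).
\end{equation}
Here $\PP(A_T<m_0)>0$, since $J$ is independent of $R$ and may jump arbitrarily often in an arbitrarily short time.

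Step 4. We show that the sampler does not explode. Before $\zeta_n$ the function $\rho(Y_{t-},\cdot)$ is bounded, so $\Xi^{-1}_{\zeta_n\wedge T/2}$ is the density of a probability measure $\Q^n$. Let $\chi=-\log h$. Lemma \ref{reg} and $\int_1^\infty r^2\nu(dr)<\infty$ give $\mathcal R\chi\le C\ell^2\le C\Lambda$. By Jensen's inequality, the $\Q^n$-drift of $\chi(Y)$ before $\zeta_n\wedge T/2$ is
$$
\Lambda-\lambda-\int\rho\log\rho\,d\mu+\mathcal R\chi\le C\Lambda-\Lambda\log(\Lambda/\lambda)\le C-\Lambda .
$$
Therefore
$$
\chi(1/n)\,\Q^n(\zeta_n\le T/2)+\E^{\Q^n}\int_0^{\zeta_n\wedge T/2}\Lambda(Y_t)\,dt\le\chi(y)+C\le C\ell(y)^2 .
$$
Letting $n\to\infty$ shows that $\Q_y$ has mass one, and that $J$ has on average at most $C\ell(y)^2$ jumps in $[0,T]$. The density of $y$ is increasing, so the mean of $\ell(y)^2$ is at most $k^{-1}\int_0^k\ell^2\le C\ell(k)^2$.

Finally, $\Q_y$ and $\PP$ are equivalent on $\{A_T<y\}$. Thus $\widehat\pi$ has mean $\int_0^k\PP(A_T<y)\,dy=\pi(k)$. Its second moment is at most $Ch_1(k)^2$ by \eqref{second}, and $\pi(k)\ge ch_1(k)$ by \eqref{first}.
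\end{proof}

\section{Examples}\label{ex}

\paragraph{The variance gamma model}
For the one-dimensional parameters of \cite{GT}, $G(u)$ is finite when $1+0.2u-0.02u^2>0$. Theorem \ref{exp.thm} applies with $\alpha=\sqrt{75}-5\approx3.66$.

To compare with plain Monte Carlo, note that $h(y)\le y\int h(ye^x)\mu(dx)$ by Lemma \ref{reg}. A bound $h(y)\le Cy^p$ with $0\le p<\alpha$ thus improves to $h(y)\le Cy^{p+1}$. Since $h\le1$, every exponent below $\alpha+1$ is reached. With \eqref{lowprice} and \eqref{up}, this gives $\PP(A_T<k)=k^{\alpha+1+o(1)}$. The relative second moments of plain Monte Carlo, of the Esscher estimator and of $\widehat\pi$ are therefore
$$
K^{-\alpha-1+o(1)},\qquad K^{-1+o(1)},\qquad O(1).
$$
So the variance reduction ratio tabulated in \cite{GT} grows like $K^{-\alpha+o(1)}$, although the number of paths needed still tends to infinity.

\paragraph{Jump-diffusions}
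Add to the Black--Scholes model a compound Poisson process of arbitrarily small rate. If the jumps are double exponential, as in Kou's model, the exponent $(7-\sqrt{17})/4$ rises to $1$. If they are Gaussian, it falls to $0$. Theorem \ref{bre.thm} gives bounded relative error in both cases, without changing the drift of the Brownian motion.

\section*{Appendix}

We keep the notation of Section \ref{bre}, with $D=y\frac d{dy}$ and $\ell(y)=1+\log^+(1/y)$.

\begin{lemma}\label{reg}
The function $h$ is $C^2$ on $(0,\infty)$, with $0<h<1$, $\mathcal Ah=0$ and $\Lambda(y)\ge\max(\lambda,1/y)$. For all $y>0$,
\begin{gather*}
Dh\le C\ell h,\qquad|D^2h|\le C\ell^2h,\qquad-\log h\le C\ell^2,\\
h(ye^\delta)\le C(1+\ell(y)/y)^{\delta/a}h(y).
\end{gather*}
\end{lemma}
\begin{proof}
Step 1. We have $I:=\int_0^\infty e^{-J_t}dt=\sum_{n\ge0}E_n/\lambda_n$. Here the $E_n$ are independent standard exponential variables, and $\log(\lambda_n/\lambda)$ is the sum of the first $n$ jumps of $J$. In particular $\lambda_{n+1}\ge e^\delta\lambda_n$. Thus $I$ has all moments and $0<h<1$. Conditioning on the first jump gives
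$$
h(y)=\int_0^ye^{-\lambda(y-u)}\int h(ue^x)\mu(dx)\,du .
$$
Hence $h$ is $C^1$ and $\mathcal Ah=0$. Monotonicity of $h$ gives $\Lambda\ge\lambda$ and $y\Lambda\ge1$. Also $Dh(y)\le\lambda y\PP(I>y)\le C\min(y,1/y)$.

Step 2. Let $\tilde h$ be the distribution function of $I$ given the sequence $(\lambda_n)$. It is positive and log-concave, as a limit of distribution functions of sums of independent exponential variables. Because of the term $E_0/\lambda$, the density $\tilde h'$ is continuous and bounded by $\lambda$, and $e^{\lambda y}\tilde h'(y)$ is nondecreasing. Differentiating the Laplace transform $\prod_n\lambda_n/(\lambda_n+s)$ gives the usual equation for an infinitely divisible density \cite{SH}:
$$
d(y):=\frac{y\tilde h'(y)}{\tilde h(y)}=\sum_{n\ge0}b_n,\qquad b_n=\int_0^y\frac{\tilde h'(y-t)}{\tilde h(y)}e^{-\lambda_nt}dt .
$$
Let $y\le1/(2\lambda)$ and $r=d(y)/y$. Then $\tilde h'(y-t)\le2\tilde h'(y)$, so $b_n\le\min(1,2r/\lambda_n)$. Log-concavity gives $\tilde h(y-t)\le e^{-rt}\tilde h(y)$, and an integration by parts yields $b_n\ge r/(r+\lambda_n)$.

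The case $n=0$ shows that $y(r+\lambda)\ge1$, so $d(y)\ge1/2$. Let $\mathcal N(r)=\#\{n:\lambda_n\le r\}$. Summing two geometric series, we find
$$
|d(y)-\mathcal N(d(y)/y)|\le2/(1-e^{-\delta}).
$$
Moreover,
$$
\mathcal N(r)\le1+\delta^{-1}\log^+(r/\lambda),\qquad|\mathcal N(r)-\mathcal N(r')|\le1+\delta^{-1}|\log(r/r')|.
$$
The first of these bounds implies $d(y)\le C\ell(y)$. Now let $y,y'\le1/(2\lambda)$ with $|\log(y/y')|\le a$. By the second bound, $\Delta=|d(y)-d(y')|$ satisfies $\Delta\le C+C\log(1+2\Delta)$, and so $\Delta\le C$. None of these constants depends on $(\lambda_n)$.

Step 3. Taking expectations gives $Dh\le C\ell h$ for small $y$, and by integration $-\log h\le C\ell^2$. For small $y$, the derivative of $s\mapsto\log\tilde h(ye^s)$ has bounded oscillation on $[0,a]$. Hence
$$
\tilde h(ye^\delta)\le C\,\tilde h(y)^{1-\delta/a}\,\tilde h(ye^a)^{\delta/a}.
$$
By H\"older's inequality, $h$ satisfies the same bound. Since
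$$
\mu([a,\infty))\,h(ye^a)\le h'(y)+\lambda h(y)\le C(1+\ell(y)/y)h(y),
$$
the estimate on $h(ye^\delta)$ follows. Away from zero, these three estimates follow from Step 1.

Finally, $Dh$ is bounded and continuous, so we may differentiate $\mathcal Ah=0$:
$$
D^2h(y)=Dh(y)+y\int\big(Dh(ye^x)-Dh(y)\big)\mu(dx).
$$
For $y\le1$, this is at most $C\ell h(1+y\Lambda)\le C\ell^2h$ in absolute value. For $y\ge1$ it is bounded, since $Dh(y)\le C/y$.
\end{proof}

\end{document}
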